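# Necessary and Sufficient Conditions for the Consistency of the Bernstein Estimator of an Unbounded Density Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bernstein estimator of degree $k_n$ of a density $f$ on $[0,1]$ which is continuous on $(0,1)$ and may tend to infinity at $0$. For $k_n\to\infty$, weak and strong uniform consistency on the compact subsets of $(0,1)$ are both equivalent to $k_n=o(n^2/\log^2 n)$. The condition of Bouezmarni and Rolin for this class was $k_n=o(\sqrt{n/\log n})$. For every density and every sequence of degrees, a series test decides whether the estimator tends to infinity almost surely at $0$. Under a restriction on the decay of $f$ away from the pole, these two criteria together characterize almost sure uniform convergence on $[0,b]$, $b<1$, in the topology of $[0,\infty]$. Under a doubling condition at the pole, we also characterize uniform relative convergence of the estimator to its mean on $[0,b]$. For poles of order $x^{-\alpha}$, the form of the admissible range of degrees changes at $\alpha=1/2$.

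*Key words and phrases.* Bernstein polynomial, Strong consistency, Unbounded density, Series test.
*MSC*: 62G07, 62G20, 60F15.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations with density $f$ on $[0,1]$. We write $F$ and $F_n$ for the true and the empirical distribution functions, and also for the corresponding measures. With $m=k+1$, the Bernstein estimator of degree $k$ is

$$\hat f_k(x)=m\sum_{j=0}^{k}\Big\{F_n\Big(\frac{j+1}{m}\Big)-F_n\Big(\frac jm\Big)\Big\}p_{kj}(x),\qquad p_{kj}(x)=\binom kj x^j(1-x)^{k-j}.$$

The estimator is due to Vitale (1975). Stadtmüller (1983) obtained limit laws for smoothed histograms of this type, and Gawronski (1985) obtained exact almost sure rates. Babu, Canty and Chaubey (2002) proved uniform strong consistency on $[0,1]$ for Lipschitz densities when $k_n\to\infty$ and $k_n=o(n/\log n)$. Lu (2015) showed that the uniform rate improves on interior intervals. Ouimet (2021) surveys this literature.

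Unbounded densities were treated by Bouezmarni and Rolin (2003). They assume $f\in C((0,1))$, $k_n\to\infty$ and $k_n^2\log n/n\to0$. They prove that $\hat f_{k_n}\to f$ almost surely, uniformly on each compact subset of $(0,1)$, and that $\hat f_{k_n}(0)\to\infty$ almost surely when $f(x)\to\infty$ as $x\to0$. Related results, including relative convergence at a pole, were given by Bouezmarni and Scaillet (2005) on the half-line and by Bouezmarni, El Ghouch and Taamouti (2013) for copula densities.

This paper finds the exact conditions for both conclusions of Bouezmarni and Rolin, with no added assumption on $f$ and no monotonicity of $k_n$ (Theorems 2.1 and 2.2). The interior condition is the analogue, for a window $h=k^{-1/2}$, of the classical kernel condition $nh/\log n\to\infty$ (Bertrand-Retali, 1978). For smooth densities its order is also suggested by the rates cited above. The condition at the pole is of a different kind. It combines the series of Robbins and Siegmund (1972) and Klass (1985) with a second series, which is needed for slowly growing poles. We then cover the region between the pole and the compact sets, about which the two conclusions are silent. This is done in Theorem 2.3 under a decay condition (P), and in Theorem 2.4 under a doubling condition (D).

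Section 2 contains these results. In Section 3 we make the conditions explicit for regularly varying poles and consider data-driven degrees.

## 2 Main Results

Near $x$, the estimator averages the data over a window of width about $\sqrt{x/k}+1/k$. These windows have equal length in the variable $\sqrt x$, a scale familiar in Bernstein approximation (Ditzian and Totik, 1987). We therefore use the *cells*

$$A_{m,i}=\Big(\frac{(i-1)^2}{m},\frac{i^2}{m}\Big],\qquad i\ge1,$$

and denote by $i_m(x)$ the index of the cell containing $x$, with $i_m(0)=1$. For $y\in(j/m,(j+1)/m]$ put $K_{k,x}(y)=m\,p_{kj}(x)$. Then

$$\hat f_k(x)=\int K_{k,x}\,dF_n,\qquad f_k(x):=\mathbb E\hat f_k(x)=\int K_{k,x}\,dF,\qquad \int_0^1K_{k,x}(y)\,dy=1 .$$

If $f\in C((0,1))$, then $f_k\to f$ uniformly on compact subsets of $(0,1)$ (Bouezmarni and Rolin, 2003, Proposition 2.1).

Throughout, $b\in(0,1)$ is fixed, $m_n=k_n+1$, and $B_r=\{n:2^r\le n<2^{r+1}\}$. The letters $c,C$ denote positive constants which may depend on $f$ and on the fixed intervals involved. We use two measures on $(0,\infty)$,

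$$d\nu_0=dF+dy,\qquad d\nu_1=dF+\frac{dy}{2\sqrt y}.$$

For $\nu\in\{\nu_0,\nu_1\}$ we set

$$W_\nu(m,i)=\sum_{l\ge1}e^{-(l-i)^2/8}\nu(A_{m,l}),\qquad S_\nu(n,m,\kappa)=\sum_{i=1}^{\lceil\sqrt m\rceil}e^{-\kappa n\nu(A_{m,i})}.$$

The interior condition is

**(A)** $k_n\to\infty$ and $\sqrt{k_n}\,\log n/n\to0$.

When $k_n\to\infty$, condition (A) is equivalent to

$$\sqrt{m_n}\,\exp(-\kappa n/\sqrt{m_n})\to0\quad\text{for every }\kappa>0.\tag{1}$$

Indeed, (1) says that $\sqrt{m_n}\log m_n=o(n)$. Both conditions force $m_n\le n^2$ eventually, both ratios tend to zero along the indices with $m_n\le n$, and otherwise $\log n\le\log m_n\le2\log n$. Under (A), the quantity in (1) is $O(n^{-2})$.

Theorem 2.4 will use the following doubling condition (see Mastroianni and Totik, 2000, for doubling weights in polynomial approximation).

**(D)** There are $\delta\in(0,1)$ and $D<\infty$ such that $\nu_0(J)\le D\nu_0(J')$ for all adjacent intervals $J,J'\subset(0,\delta]$ with $|J|\le3|J'|$.

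We begin with two lemmas.

**Lemma 2.1** *There are $m_0,c_1,C_1$, depending only on $b$, with the following property. If $m\ge m_0$, $x\in[0,b]$ and $i=i_m(x)$, then $A_{m,i}\subset(0,1]$ and*

$$K_{k,x}\ge c_1\frac mi\ \text{ on }A_{m,i},\qquad K_{k,x}\le C_1\frac mi\,e^{-(l-i)^2/4}\ \text{ on }A_{m,l}\cap(0,1].$$

**Proof of Lemma 2.1.** The inclusion holds for large $m$ because $i^2/m\le(\sqrt b+m^{-1/2})^2$. The case $x=0$ is immediate, so let $x>0$. We have

$$p_{kj}(x)=p_{kj}(j/k)\,e^{-k\psi(j/k)},\qquad \psi(s)=s\log\frac sx+(1-s)\log\frac{1-s}{1-x}.$$

By Stirling's formula, $p_{kj}(j/k)$ lies between two absolute constant multiples of $\{1+j(k-j)/k\}^{-1/2}$. The Kullback–Leibler divergence lies between the squared Hellinger distance and the $\chi^2$ divergence, so

$$(\sqrt s-\sqrt x)^2\le\psi(s)\le\frac{(s-x)^2}{x(1-x)}.$$

The cell $A_{m,l}$ corresponds to the indices $(l-1)^2\le j\le l^2-1$.

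For the upper bound put $d=|l-i|$. Since $i-2\le\sqrt{kx}\le i$, we have $k\psi(j/k)\ge(d-2)_+^2\ge d^2/2-4$. If $j\le k(1+b)/2$, then $p_{kj}(j/k)\le C/l\le C(1+d)/i$. Otherwise $d\ge c\sqrt m$ for large $m$, and $p_{kj}(j/k)\le1\le C(1+d)/i$. The bound follows from $(1+d)e^{-d^2/2}\le Ce^{-d^2/4}$.

For the lower bound let $l=i$. If $i=1$, then $p_{k0}(x)\ge(1-1/m)^{m-1}\ge e^{-1}$. If $i\ge2$, then $|j-kx|\le2i$ and $kx\ge i^2/8$. Hence $k\psi(j/k)\le32/(1-b)$, while $p_{kj}(j/k)\ge c/i$. ■

**Lemma 2.2** *Let $f\in C((0,1))$ and let $m$ be large.*

*(i) If $I\subset(0,1)$ is compact, then $W_\nu(m,i)\le C/\sqrt m$ for $\nu\in\{\nu_0,\nu_1\}$ and all cells $A_{m,i}$ meeting $I$.*

*(ii) Under (D), $W_{\nu_0}(m,i)\le C\nu_0(A_{m,i})$ for all cells meeting $[0,b]$.*

**Proof of Lemma 2.2.** Note that $\nu(A_{m,l})\le Cl$ for every $l$.

(i) Take a compact interval $I'\subset(0,1)$ containing $I$ in its interior. The cells inside $I'$ have mass at most $C/\sqrt m$. Any other cell has $|l-i|\ge c\sqrt m$, so its mass is at most $C|l-i|\le C(l-i)^2/\sqrt m$. Summation gives the result.

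(ii) Fix $b'\in(b,1)$. The inequality in (D) extends to $(0,b']$ with a larger constant $D'$. Indeed, the density of $\nu_0$ is bounded above and below on $[\delta/2,b']$. If $J\cup J'$ lies neither in that interval nor in $(0,\delta]$, then $\nu_0(J')\ge|J'|\ge\delta/8$, while $\nu_0(J)\le2$.

The lengths of adjacent cells have ratio at most $3$. Hence $\nu_0(A_{m,l})\le (D')^{|l-i|}\nu_0(A_{m,i})$ for the cells in $(0,b']$. Any other cell has $l-i\ge c\sqrt m$, so its mass is at most $C(l-i)^3/m\le C(l-i)^3\nu_0(A_{m,i})$. Summation again gives the result. ■

The next proposition bounds the stochastic error simultaneously over degrees and sample sizes.

**Proposition 2.1** *Let $\nu\in\{\nu_0,\nu_1\}$ and $\epsilon\in(0,1)$. There are $C_\epsilon,\kappa_\epsilon>0$ such that, for all positive integers $N$ and $\bar m$, outside an event of probability at most $C_\epsilon S_\nu(N,\bar m,\kappa_\epsilon)$,*

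$$|\hat f_k(x)-f_k(x)|\le C\epsilon\,\frac mi\,W_\nu(m,i),\qquad i=i_m(x),$$

*for all $N/2\le n\le2N$, $m_0\le m\le\bar m$ and $x\in[0,b]$. The constant $C$ depends only on $b$.*

**Proof of Proposition 2.1.** Let $p=\lceil1/\epsilon\rceil$. Split each cell $A=A_{\bar m,l}$, $l\le\lceil\sqrt{\bar m}\rceil$, into $p$ intervals of equal $F$-mass. For each piece $P$ we have $F(P)\le\nu(A)/p$, and the maximal form of Bernstein's inequality gives

$$\mathbb P\Big(\max_{n\le2N}n|F_n(P)-F(P)|>\frac{\epsilon N\nu(A)}{2p}\Big)\le2\exp\Big(-\frac{\epsilon^2N\nu(A)}{18p}\Big).$$

Suppose that none of these events occurs, and let $N/2\le n\le2N$. An interval $J\subset A$ lies between two unions of pieces which differ by at most two pieces. Hence $|F_n(J)-F(J)|\le3\epsilon\nu(A)$.

Now let $m\le\bar m$. The cells of level $\bar m$ which meet $A_{m,l}$ are contained in $A^+_{m,l}=A_{m,l-1}\cup A_{m,l}\cup A_{m,l+1}$, where $A_{m,0}=\emptyset$. So $|F_n(J)-F(J)|\le3\epsilon\nu(A^+_{m,l})$ for every interval $J\subset A_{m,l}$.

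The binomial distribution is unimodal, so the sets $\{K_{k,x}>z\}$ are intervals. Integrating over $z$ on each cell gives

$$|\hat f_k(x)-f_k(x)|\le3\epsilon\sum_{l\le\lceil\sqrt m\rceil}\nu(A_{m,l}^+)\sup_{A_{m,l}\cap(0,1]}K_{k,x}.$$

Lemma 2.1 completes the proof. ■

For the converse we use the second moment method for a mixture of alternatives, borrowed from testing theory (Ingster and Suslina, 2003). We apply it conditionally on the first half of the sample.

**Proposition 2.2** *Let $k_n\to\infty$. For large $n$, let $\mathcal I_n$ be a nonempty set of indices $i$ such that $A_{m_n,i}\subset(0,b]$ and $W_{\nu_0}(m_n,i)\le C_0F(A_{m_n,i})$, with $C_0$ fixed. Put*

$$T_n=\max_{i\in\mathcal I_n}\frac{|\hat f_{k_n}-f_{k_n}|}{1+f_{k_n}}\Big(\frac{i^2}{m_n}\Big),\qquad\Sigma_n(\kappa)=\sum_{i\in\mathcal I_n}e^{-\kappa nF(A_{m_n,i})}.$$

*If $T_n\to0$ in probability, then $\Sigma_n(\kappa)\to0$ for every $\kappa>0$. If $T_n\to0$ almost surely, then $\sum_r\max_{n\in B_r}\Sigma_n(\kappa)<\infty$ for every $\kappa>0$.*

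**Proof of Proposition 2.2.** Write $m=m_n$, $A_i=A_{m,i}$, $\pi_i=F(A_i)$, and

$$g_i=\frac im K_{k_n,\,i^2/m},\qquad \Delta_i=\sum_{s\le n}\{g_i(X_s)-\mathbb Eg_i(X_s)\}.$$

By Lemma 2.1, $g_i\le C_1$, $g_i\ge c_1$ on $A_i$, and $\int_0^1g_i\,d\nu_0\le C_0C_1\pi_i$. Therefore

$$C_0C_1T_n\ge T_n':=\max_{i\in\mathcal I_n}\frac{|\Delta_i|}{n\pi_i}.$$

Also $\max_i\pi_i\to0$, since $F$ is uniformly continuous. Assume that $T_n\to0$ in probability.

*Step 1: $\min_{i\in\mathcal I_n}n\pi_i\to\infty$.* Choose $L$ with $C_0C_1e^{-L^2/8}\le c_1/8$, and let $V=\bigcup_{|l-i|\le L}A_l$. Then

$$F(V)\le C_0e^{L^2/8}\pi_i,\qquad\int_{V^c}g_i\,dF\le c_1\pi_i/8.$$

Suppose that $n\pi_i\le H$ and that $n$ is large, so that $F(V)\le1/2$. With probability at least $\exp(-2C_0He^{L^2/8})$, the set $V$ contains no observation. Given this event, $\sum_sg_i(X_s)$ has mean at most $c_1n\pi_i/4$. By Markov's inequality it is at most $c_1n\pi_i/2$ with conditional probability at least $1/2$. Its unconditional mean is at least $c_1n\pi_i$. Thus $\mathbb P(T_n'\ge c_1/2)$ is bounded away from zero, which is possible for only finitely many $n$.

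*Step 2.* Fix $\eta\in(0,1/2]$ and let $E_n=\{T_n'\ge c_1\eta/8\}$. We show that for large $n$

$$\mathbb P(E_n\mid X_1,\dots,X_{\lfloor n/2\rfloor})\ge\tfrac1{12}\min\{1,\Sigma_n(\eta^2)\}.\tag{2}$$

Fix the first $\lfloor n/2\rfloor$ observations. Write $\Delta_i=\Delta_i'+\Delta_i''$, where $\Delta_i'$ is their contribution and $\Delta''_i$ that of the other $n'\ge n/2$ observations. There is a sign $\sigma$ such that $\mathcal J=\{i\in\mathcal I_n:\sigma\Delta_i'\ge0\}$ satisfies

$$\Sigma':=\sum_{i\in\mathcal J}e^{-\eta^2n\pi_i}\ge\Sigma_n(\eta^2)/2.$$

For $i\in\mathcal J$, let $Q_i$ be the law under which the last $n'$ observations are independent with density $1+\sigma\eta(1_{A_i}-\pi_i)$ with respect to $F$. Under $Q_i$, the mean of $\sigma\Delta_i''$ is at least

$$n'\eta\pi_i(c_1-C_0C_1\pi_i)\ge c_1\eta n\pi_i/4,$$

and its variance is at most $2C_0C_1^2n\pi_i$. By Step 1 and Chebyshev's inequality, $Q_i(E_n)\ge1/2$ for all $i\in\mathcal J$ once $n$ exceeds a nonrandom bound.

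Let $\Lambda_i$ be the likelihood ratio of $Q_i$. Then $\mathbb E\Lambda_i^2\le e^{\eta^2n\pi_i}$, and $\mathbb E\Lambda_i\Lambda_l=(1-\eta^2\pi_i\pi_l)^{n'}\le1$ for $i\ne l$. Hence the mixture $\Lambda=\sum_{i\in\mathcal J}e^{-\eta^2n\pi_i}\Lambda_i/\Sigma'$ satisfies $\mathbb E\Lambda^2\le1+1/\Sigma'$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le(\mathbb E\Lambda1_{E_n})^2\le\mathbb P(E_n)(1+1/\Sigma'),$$

where all expectations are conditional on the first half of the sample. This proves (2).

*Step 3.* Taking expectations in (2) gives $\Sigma_n(\eta^2)\to0$. Suppose now that $T_n\to0$ almost surely, and let $n_r$ maximize $\Sigma_n(\eta^2)$ over $B_r$. Since $n_r\le\lfloor n_{r+2}/2\rfloor$, we can apply Lévy's conditional Borel–Cantelli lemma with (2), separately along even and odd $r$. It gives $\sum_r\Sigma_{n_r}(\eta^2)<\infty$. Finally, $\eta$ is arbitrarily small and $\Sigma_n$ is decreasing. ■

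We can now settle the question of consistency on compact sets.

**Theorem 2.1** *(Uniform Consistency) Let $f\in C((0,1))$ and $k_n\to\infty$. Let $I\subset(0,1)$ be a compact interval of positive length on which $f$ is not identically zero. The following are equivalent:*

*(a) $\sup_{x\in I}|\hat f_{k_n}(x)-f(x)|\to0$ in probability;*

*(b) $\sup_{x\in I}|\hat f_{k_n}(x)-f(x)|\to0$ almost surely;*

*(c) $k_n=o(n^2/\log^2n)$, that is, (A) holds.*

*Under (A), the convergence in (b) holds on every compact subset of $(0,1)$.*

**Proof of Theorem 2.1.** Take $b\ge\max I$. As the bias tends to zero uniformly on $I$, we may replace $f$ by $f_{k_n}$ in (a) and (b).

Assume (A), and let $I$ be any compact set. Apply Proposition 2.1 with $\nu=\nu_1$, $N=n$ and $\bar m=m_n$. Every cell has $\nu_1$-mass at least $m_n^{-1/2}$, so the exceptional probability is $O(n^{-2})$. For $x\in I$ we have $m/i_m(x)\le C\sqrt m$. By Lemma 2.2(i), the bound in the proposition is then at most $C\epsilon$. The Borel–Cantelli lemma gives (b), and (b) implies (a).

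Assume (a). Let $\mathcal I_n$ index the cells contained in a fixed subinterval of $I$ on which $f$ is bounded away from zero. There are at least $c\sqrt{m_n}$ of them, with $F$-masses between $c/\sqrt{m_n}$ and $C/\sqrt{m_n}$. By Lemma 2.2(i), Proposition 2.2 applies. It yields (1), and hence (A). ■

If $f$ is unbounded, consistency on every compact set also forces $k_n\to\infty$. Otherwise $f$ would coincide on $(0,1)$ with one of the polynomials $f_k$.

We turn to the point $x=0$. Put

$$t_n=F(1/m_n),\quad t_n^*=\min_{l\le n}t_l,\quad\lambda_n=nt_n,\quad\phi_n=m_nt_n,\quad u_n=n/m_n,$$

so that $\phi_n=f_{k_n}(0)$ and $\lambda_n=\phi_nu_n$. For $M>0$ let

$$q_n(M)=e^{-\lambda_n}\phi_n^{Mu_n}\,1\{Mu_n\ge1\}.$$

Condition **(B)** consists of the following three requirements.

**(B1)** $\phi_n\to\infty$ and $\lambda_n\to\infty$.

**(B2)** $\sum_nt_n^*\exp(-nt_n^*)<\infty$.

**(B3)** $\sum_r\max_{n\in B_r}q_n(M)<\infty$ for every $M>0$.

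If $f(x)\to\infty$ as $x\to0$, the first half of (B1) simply says that $k_n\to\infty$.

**Theorem 2.2** *(Divergence at the Pole) Let $f$ be any density on $[0,1]$ and $(k_n)$ any sequence of positive integers. Then $\hat f_{k_n}(0)\to\infty$ in probability if and only if (B1) holds, and almost surely if and only if (B) holds.*

We shall use the following theorem of Klass (1985). Let $Y_1,Y_2,\dots$ be i.i.d. and let $b_n$ be nondecreasing, with $\tau_n=\mathbb P(Y_1>b_n)\to0$ and $(1-\tau_n)^n\to0$. Then $\mathbb P(\max_{s\le n}Y_s\le b_n\text{ i.o.})=1$ if and only if $\sum_n\tau_ne^{-n\tau_n}=\infty$. Otherwise this probability is $0$, by the Hewitt–Savage law.

**Proof of Theorem 2.2.** Let $N_n(y)=nF_n(y)$ and $Z_n=\hat f_{k_n}(0)=N_n(1/m_n)/u_n$.

*Step 1: convergence in probability.* Suppose that $Z_n\to\infty$ in probability. Markov's inequality gives $\phi_n\to\infty$, so $m_n\to\infty$ and $t_n\to0$. Since $\mathbb P(Z_n=0)=(1-t_n)^n\to0$, also $\lambda_n\to\infty$. Conversely, $Z_n/\phi_n$ has mean $1$ and variance at most $1/\lambda_n$.

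From now on we assume (B1). For fixed $M$, large $n$ and $Mu_n\ge1$, we have

$$e^{-\lambda_n}\le q_n(M)\le e^{-\lambda_n/2},\qquad\lambda_n\le\phi_n^{(M+1)u_n}.\tag{3}$$

The first part holds because $Mu_n\log\phi_n=o(\lambda_n)$. The second holds because $\phi_n\le\phi_n^{Mu_n}$ and $u_n\le\phi_n^{u_n}$.

*Step 2: an empty first bin.* Let $m_n^*=\max_{l\le n}m_l=m_{l(n)}$, with $l(n)\le n$. Then $l(n)\to\infty$ and $nt_n^*\ge\lambda_{l(n)}\to\infty$. Moreover

$$N_{l(n)}(1/m_{l(n)})\le N_n(1/m_n^*)\le N_n(1/m_n).$$

So $Z_n=0$ infinitely often if and only if $N_n(1/m_n^*)=0$ infinitely often. Apply Klass's theorem with $Y_s=-X_s$ and $b_n=-1/m_n^*$. This event has probability $0$ if (B2) holds, and probability $1$ otherwise. In particular (B2) is necessary.

*Step 3: sufficiency of (B).* Fix $M\ge6$. We show that $Z_n\le M$ only finitely often. If $Mu_n<1$, this event is $\{Z_n=0\}$, and Step 2 applies. If $Mu_n\ge1$, it is $\{N_n(1/m_n)\le j_n\}$, where $j_n=\lfloor Mu_n\rfloor\ge Mu_n/2$. For large $n$ we have $j_n\le\lambda_n/2$ and $\lambda_n\ge4$.

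Group the indices $n\in B_r$ with $Mu_n\ge1$ according to the three integers

$$L=\lfloor\lambda_n\rfloor,\qquad j=j_n,\qquad\lfloor L(n-2^r)/2^r\rfloor.$$

For each $L$ there are at most $L^2$ groups. In a given group, let $n'$ be the smallest index and $n''$ an index with the largest $m_n$. If $Z_n\le M$ for some $n$ in the group, then $N_{n'}(1/m_{n''})\le j$.

This count is binomial with mean $\mu=n't_{n''}$. Since $n''(1-1/L)\le n'\le n''$, we have $\lambda_{n''}-2\le\mu\le\lambda_{n''}$, and so $j\le\mu$. Also $e\mu/j\le2e\phi_{n''}/M\le\phi_{n''}$. Chernoff's bound and (3) give

$$\mathbb P(N_{n'}(1/m_{n''})\le j)\le e^{-\mu}(e\mu/j)^j\le e^2q_{n''}(M)\le e^2L^{-4}q_{n''}(5M+4).$$

The sum over all groups is at most $C\max_{n\in B_r}q_n(5M+4)$. By (B3) and the Borel–Cantelli lemma, the claim follows.

*Step 4: necessity of (B3).* Suppose that the series in (B3) diverges for some $M$. Let $n_r$ maximize $q_n(M)$ over $B_r$, and use the subscript $(r)$ for quantities evaluated at $n_r$. Let $\mathcal R$ be the set of large $r$ with $q_{(r)}>0$ and $\lambda_{(r)}\le r$. By (3), $\sum_{r\in\mathcal R}q_{(r)}=\infty$ and $q_{(r)}\to0$.

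We first thin $\mathcal R$. Go through it in nonincreasing order of $q_{(r)}$. Keep $r'$ unless $|r-r'|\le\max(\lambda_{(r)},\lambda_{(r')})$ for some $r$ kept earlier, in which case charge $r'$ to one such $r$. An index $r'$ charged to $r$ has $q_{(r')}\le q_{(r)}$. If in addition $|r-r'|>2\lambda_{(r)}$, then $\lambda_{(r')}\ge|r-r'|$, so $q_{(r')}\le e^{-|r-r'|/2}$. The total weight of $r$ and of the indices charged to it is therefore at most

$$(4\lambda_{(r)}+1)q_{(r)}+Ce^{-\lambda_{(r)}}\le C\lambda_{(r)}q_{(r)}.$$

Hence the kept indices $r_1<r_2<\cdots$ satisfy

$$\sum_v\lambda_{(r_v)}q_{(r_v)}=\infty,\qquad r_v-r_{v-1}>\lambda_{(r_v)}.\tag{4}$$

Let $M'=4(2M+1)$. For $r=r_v$ with $v$ large, write $n,t,\lambda,\phi,u$ for the values at $n_r$, and put $j=\lfloor M'u\rfloor\ge M'u/2$. Let $E_v$ be the event that at most $j$ of the $X_s$ with $n_{r_{v-1}}<s\le n$ lie in $[0,1/m_n]$. We have $nt^2\le r^22^{-r}\le2$ and $\lambda/j\ge\phi/M'\ge\phi^{1/2}$. Using (3), we get

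$$\mathbb P(E_v)\ge\binom njt^j(1-t)^n\ge\Big(\frac\lambda j\Big)^je^{-\lambda-nt^2}\ge e^{-2-\lambda}\phi^{(2M+1)u}\ge e^{-2}\lambda\, q_{(r)}.$$

The events $E_v$ are independent, so by (4) infinitely many of them occur almost surely.

Let $G_v$ be the event that no $X_s$ with $s\le n_{r_{v-1}}$ lies in $[0,1/m_n]$. By (4), $\mathbb P(G_v^c)\le n_{r_{v-1}}t\le\lambda2^{1-\lambda}\to0$. Moreover $G_v$ is independent of $(E_v,E_{v+1},\dots)$. Decomposing according to the last $E_v$ that occurs, as in Baum, Katz and Stratton (1971), we obtain

$$\mathbb P\Big(\bigcup_{v=v_1}^{v_2}(E_v\cap G_v)\Big)\ge\inf_{v\ge v_1}\mathbb P(G_v)\;\mathbb P\Big(\bigcup_{v=v_1}^{v_2}E_v\Big).$$

Let $v_2\to\infty$ and then $v_1\to\infty$. Almost surely, $E_v\cap G_v$ occurs infinitely often. On this event $Z_{n_{r_v}}\le M'$, so $Z_n$ does not tend to infinity. ■

**Remark 1** Assume (B1). Then (B) holds if $\liminf\lambda_n/\log\log n>1$. Indeed, for some $\rho>1$ and large $n$,

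$$nt_n^*=\frac n{l(n)}\lambda_{l(n)}\ge\rho\log\log n,\qquad q_n(M)\le e^{-(1-o(1))\lambda_n},$$

and $te^{-nt}$ decreases for $t\ge1/n$. The same monotonicity shows that (B2) fails if $\lambda_n\le\log\log n$ eventually. This scale is familiar from the lower tail of the empirical process (Kiefer, 1972).

Condition (B3) is void if $k_n/n\to\infty$, but it cannot be omitted in general. Let $F(y)=y\log\log(1/y)$ near $0$, and choose $m_n$ nondecreasing with $\lambda_n=\log\log n+3\log\log\log n+o(1)$. Then (B1) and (B2) hold. However, $u_n\to1$ and $\phi_n\sim\log\log n$, so $q_n(4)\ge1/\log n$ eventually and (B3) fails.

We now join the two theorems into one statement on $[0,b]$. We set $f(0)=\infty$ and $\arctan\infty=\pi/2$, and we restrict the decay of $f$ as follows.

**(P)** There are $a\in[0,1/2)$, $c>0$ and $\delta\in(0,1)$ such that
$$f(y)\ge c\min\Big\{y^{-1/2},\ \Big(\frac xy\Big)^a\frac{F(x)}x\Big\}\qquad\text{for }0<x\le y\le\delta.$$

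**Theorem 2.3** *(Uniform Consistency up to the Pole) Let $f\in C((0,1))$ tend to infinity at $0$ and satisfy (P). Then*

$$\sup_{0\le x\le b}|\arctan\hat f_{k_n}(x)-\arctan f(x)|\to0\quad\text{almost surely}\tag{5}$$

*if and only if (A) and (B) hold.*

**Proof of Theorem 2.3.** Evaluating (5) at $0$ gives (B), and in particular $k_n\to\infty$. On a compact interval in $(0,b]$ the density is bounded, so (5) gives ordinary uniform convergence there. Theorem 2.1 then yields (A).

Conversely, assume (A) and (B). Let $n_r$ maximize $m_n$ over $B_r$, and write $\bar m=m_{n_r}$ and $\lambda_{(r)}=\lambda_{n_r}$. For large $r$, the monotonicity of $te^{-nt}$ gives

$$\sum_{n_r\le n<2n_r}t_n^*e^{-nt_n^*}\ge\lambda_{(r)}e^{-2\lambda_{(r)}}.$$

Each $n$ appears in at most two of these sums, so (B2) implies $\sum_re^{-2\lambda_{(r)}}<\infty$.

Consider the fine cells $A'_l=A_{9\bar m,l}\subset(0,\delta]$ with $l\ge4$. They lie to the right of $1/\bar m$. Condition (P) with $x=1/\bar m$ gives

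$$2^rF(A_l')\ge c\min\{n_r/\sqrt{\bar m},\ \lambda_{(r)}l^{1-2a}\}.$$

By Chernoff's bound, the probability that $F_{2^r}(A'_l)\le F(A_l')/2$ for some such cell with $l\ge l_0$ is at most

$$3\sqrt{\bar m}\,e^{-cn_r/\sqrt{\bar m}}+\sum_{l\ge l_0}\exp(-c\lambda_{(r)}l^{1-2a})\le Cn_r^{-2}+e^{-2\lambda_{(r)}},$$

provided that $l_0\ge4$ is a large enough constant and $r$ is large. This is summable. Hence, almost surely for large $r$, we have $F_n(A_l')\ge F(A_l')/4$ for all these cells and all $n\in B_r$.

Fix $\beta\le\min(b,\delta/2)$. Let $n\in B_r$ with $r$ large, $m=m_n$, $l_0^2/m<x\le\beta$ and $i=i_m(x)$. Then $A_{m,i}\subset(0,2\beta]$. In the variable $\sqrt y$, the fine cells contained in $A_{m,i}$ cover at least one third of it. So their total Lebesgue measure is at least $i/(3m)$, and their indices are at least $l_0$. Lemma 2.1 gives

$$\hat f_{k_n}(x)\ge c_1\frac miF_n(A_{m,i})\ge\frac{c_1}{12}\inf_{(0,2\beta]}f.$$

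For $x\le l_0^2/m$, Theorem 2.2 gives

$$\hat f_{k_n}(x)\ge(1-x)^{k_n}\hat f_{k_n}(0)\ge e^{-2l_0^2}\hat f_{k_n}(0)\to\infty .$$

Thus, for any $M$ and for $\beta$ small enough, both $f$ and $\hat f_{k_n}$ eventually exceed $M$ on $[0,\beta]$. Theorem 2.1 applies on $[\beta,b]$, and (5) follows. ■

**Remark 2** Some condition such as (P) is needed. Let $f(x)=x^{-1/2}/\log(1/x)$ near $0$, $w_n=(\log\log n)^2$ and $m_n=\lfloor n^2/(w_n\log n)^2\rfloor$. Then $\lambda_n\sim w_n$, so (A) and (B) hold.

For large $n$, each of the first $\lfloor\sqrt n\rfloor$ cells has expected count at most $3w_n$. Group them into $n^{1/2-o(1)}$ disjoint runs of $2L+1$ cells, where $L=\lceil(\log n)^{2/3}\rceil$. Each run is empty with probability $n^{-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some run is empty with probability tending to one. On its middle cell, Lemma 2.1 gives $\hat f_{k_n}\le C_1m_ne^{-L^2/4}\to0$. So (5) fails. We do not have a criterion for (5) without (P).

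Statement (5) does not compare the sizes of large values. Our last theorem does so, through

$$R_n=\sup_{0\le x\le b}\frac{|\hat f_{k_n}(x)-f_{k_n}(x)|}{1+f_{k_n}(x)},\qquad S_n(\kappa)=S_{\nu_0}(n,m_n,\kappa).$$

For weighted uniform consistency of ordinary kernel estimators of bounded densities, see Giné, Koltchinskii and Zinn (2004).

**Theorem 2.4** *(Uniform Relative Consistency) Let $f\in C((0,1))$ satisfy (D) and $\liminf_{x\to0}f(x)>0$, and let $k_n\to\infty$.*

*(i) $R_n\to0$ in probability if and only if $S_n(\kappa)\to0$ for every $\kappa>0$.*

*(ii) $R_n\to0$ almost surely if and only if $\sum_r\max_{n\in B_r}S_n(\kappa)<\infty$ for every $\kappa>0$.*

*The "if" parts hold without the condition on $\liminf f$.*

**Proof of Theorem 2.4.** For $x\in[0,b]$ and $i=i_m(x)$, Lemmas 2.1 and 2.2(ii) give

$$1+f_k(x)=\int_0^1K_{k,x}\,d\nu_0\ge c_1\frac mi\nu_0(A_{m,i})\ge c\,\frac miW_{\nu_0}(m,i).\tag{6}$$

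So the bound of Proposition 2.1, with $\nu=\nu_0$, is at most $C\epsilon(1+f_k(x))$. For sufficiency in (i), take $N=n$ and $\bar m=m_n$. For sufficiency in (ii), take $N=n_r$ and $\bar m=m_{n_r}$, where $n_r$ maximizes $m_n$ over $B_r$. Since $B_r\subset[n_r/2,2n_r]$, the Borel–Cantelli lemma applies.

For necessity, choose $\delta'\in(0,b]$ with $\inf_{(0,\delta']}f>0$, and let $\mathcal I_n$ index the cells in $(0,\delta']$. On these cells $\nu_0\le CF$. By Lemma 2.2(ii), Proposition 2.2 applies, and $T_n\le R_n$. In both cases we obtain $\Sigma_n(\kappa)\to0$ for every $\kappa$. Jensen's inequality gives

$$\Sigma_n(\kappa)\ge|\mathcal I_n|\exp(-\kappa n/|\mathcal I_n|),\qquad|\mathcal I_n|=\lfloor\sqrt{\delta'm_n}\rfloor,$$

so (1) holds. Every remaining cell has $\nu_0$-mass at least $c/\sqrt{m_n}$. Hence $S_n(\kappa)\le\Sigma_n(\kappa)+O(n^{-2})$, and both conclusions follow from Proposition 2.2. ■

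The right endpoint is treated by applying these results to $1-X_1,1-X_2,\dots$

## 3 Bandwidth Selection

The theorems determine the range within which the degree can be chosen. We compute this range for the usual poles and then allow the choice to depend on the data.

### 3.1 Regularly Varying Poles

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem (Bingham, Goldie and Teugels, 1987, Chapter 1).

**Corollary 3.1** *Let $f\in C((0,1))$ tend to infinity at $0$ and be regularly varying there with index $-\alpha$, $0\le\alpha<1$. Let $k_n\to\infty$.*

*(i) Suppose that $\alpha<1/2$. Then (5) holds if and only if (B) holds. Moreover, $R_n\to0$ in probability if and only if $\lambda_n\to\infty$, and almost surely if and only if $\sum_r\max_{n\in B_r}e^{-\kappa\lambda_n}<\infty$ for every $\kappa>0$.*

*(ii) Suppose that $\liminf_{x\to0}\sqrt xf(x)>0$, which is the case if $\alpha>1/2$. Then (5), the convergence of $R_n$ to $0$ in probability, and its almost sure convergence to $0$ are each equivalent to (A).*

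*(iii) If $R_n\to0$ in probability or almost surely, and if $a_n\le b$ and $k_na_n\to\infty$, then in the same sense*

$$\sup_{a_n\le x\le b}\frac{|\hat f_{k_n}(x)-f(x)|}{1+f(x)}\to0.$$

**Proof of Corollary 3.1.** We first check (D). Let $z$ be the right endpoint of $J\cup J'$. For small $z$, the function $1+f$ is comparable to $f(z)$ on $[z/16,z]$. This settles the case $J\cup J'\subset[z/2,z]$. Otherwise $|J'|\ge z/8$, and Karamata's theorem gives $\nu_0(J')\ge czf(z)\ge c\nu_0((0,z])$.

(i) Fix $a\in(\alpha,1/2)$. Potter's bounds and Karamata's theorem give $f(y)\ge c(x/y)^aF(x)/x$ for $x\le y\le\delta$, so (P) holds. With $1+f(y)$ on the left, this inequality extends to all $y\ge x$ when $x\le\delta$. Hence $\nu_0(A_{m,i})\ge cF(1/m)i^{1-2a}$ for all $i$, while $\nu_0(A_{m,1})\le2F(1/m)$ for large $m$. Therefore, for large $n$,

$$e^{-2\kappa\lambda_n}\le S_n(\kappa)\le\sum_{i\ge1}\exp(-c\kappa\lambda_ni^{1-2a}).$$

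When $\lambda_n\ge1$, the last sum is at most $C_\kappa e^{-c\kappa\lambda_n}$. Also $F(1/m)\le Cm^{a-1}$, so $\lambda_n\to\infty$ implies (A). Theorems 2.3 and 2.4 now give the assertions.

(ii) Here (P) is immediate, $\nu_0(A_{m,i})\ge c/\sqrt m$ for all $i$, and $\lambda_n\ge cn/\sqrt{m_n}$. Under (A) we get $S_n(\kappa)=O(n^{-2})$, and (B) holds by Remark 1. Sufficiency follows from Theorems 2.3 and 2.4, and necessity from Theorem 2.1.

(iii) It suffices to show that $(1+f_{k_n})/(1+f)\to1$ uniformly on $[a_n,b]$. Let $i=i_m(x)$. By Lemma 2.1 and (6), the cells with $|l-i|>L$ contribute a fraction at most $Ce^{-L^2/8}$ of the integral $\int_0^1K_{k,x}(1+f)\,dy=1+f_k(x)$. By Lemma 2.1, the same is true of $\int_0^1K_{k,x}\,dy=1$. On the other cells $y/x\to1$ uniformly, because $i\ge\sqrt{k_na_n}\to\infty$. There $(1+f(y))/(1+f(x))\to1$ uniformly, by continuity and the uniform convergence theorem. Let $n\to\infty$ and then $L\to\infty$. ■

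For example, let $f\in C((0,1))$ satisfy $f(x)\sim(1-\alpha)\gamma x^{-\alpha}$ at $0$, with $\gamma>0$, and put

$$k_n^\circ=(\gamma n/\log\log n)^{1/(1-\alpha)}.$$

For $k_n\to\infty$, the corollary and Remark 1 give the following ranges.

| | $0<\alpha<1/2$ | $1/2\le\alpha<1$ |
|---|---|---|
| Consistency on compact sets | iff $k_n=o(n^2/\log^2n)$ | iff $k_n=o(n^2/\log^2n)$ |
| $R_n\to0$ in probability | iff $k_n=o(n^{1/(1-\alpha)})$ | iff $k_n=o(n^2/\log^2n)$ |
| Convergence (5) | holds if $\limsup k_n/k_n^\circ<1$, fails if $\liminf k_n/k_n^\circ>1$ | iff $k_n=o(n^2/\log^2n)$ |
| $R_n\to0$ almost surely | holds if $k_n/k_n^\circ\to0$, fails if $\liminf k_n/k_n^\circ>0$ | iff $k_n=o(n^2/\log^2n)$ |

Thus a weak pole limits the degree more severely than the interior does, while a pole of order at least $1/2$ imposes no further restriction.

### 3.2 Data-Driven Degrees

Proposition 2.1 is uniform in the degree, in the spirit of Einmahl and Mason (2005). The sufficiency proofs of Theorems 2.1 and 2.4 therefore cover all degrees between a fixed constant and $k_n$ at once.

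Let $\hat k_n\le k_n$ be any random degree which tends to infinity almost surely. If $f\in C((0,1))$ and $k_n$ satisfies (A), then $\hat f_{\hat k_n}\to f$ almost surely, uniformly on compact subsets of $(0,1)$. If moreover (D) holds and $k_n$ satisfies the series condition of Theorem 2.4(ii), then $R_n$, computed with $\hat k_n$, tends to zero almost surely.

This applies to the two cross-validation rules of Bouezmarni and Rolin (2003), provided that the search is restricted to $\underline k_n\le k\le k_n$ for some $\underline k_n\to\infty$.

## References

Babu, G.J., Canty, A.J. and Chaubey, Y.P. (2002). *Application of Bernstein polynomials for smooth estimation of a distribution and density function.* J. Statist. Plann. Inference **105**: 377–392.

Baum, L.E., Katz, M. and Stratton, H.H. (1971). *Strong laws for ruled sums.* Ann. Math. Statist. **42**: 625–629.

Bertrand-Retali, M. (1978). *Convergence uniforme d'un estimateur de la densité par la méthode du noyau.* Rev. Roumaine Math. Pures Appl. **23**: 361–385.

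Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation.* Cambridge University Press.

Bouezmarni, T., El Ghouch, A. and Taamouti, A. (2013). *Bernstein estimator for unbounded copula densities.* Statistics & Risk Modeling **30**: 343–360.

Bouezmarni, T. and Rolin, J.M. (2003). *Bernstein estimator for unbounded density function.* Discussion Paper 0308, Institut de Statistique, Université catholique de Louvain. Published in J. Nonparametr. Stat. **19** (2007): 145–161.

Bouezmarni, T. and Scaillet, O. (2005). *Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data.* Econometric Theory **21**: 390–412.

Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness.* Springer, New York.

Einmahl, U. and Mason, D.M. (2005). *Uniform in bandwidth consistency of kernel-type function estimators.* Ann. Statist. **33**: 1380–1403.

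Gawronski, W. (1985). *Strong laws for density estimators of Bernstein type.* Period. Math. Hungar. **16**: 23–43.

Giné, E., Koltchinskii, V. and Zinn, J. (2004). *Weighted uniform consistency of kernel density estimators.* Ann. Probab. **32**: 2570–2605.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kiefer, J. (1972). *Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$.* Proc. Sixth Berkeley Symp. Math. Statist. Probab. **1**: 227–244.

Klass, M.J. (1985). *The Robbins–Siegmund series criterion for partial maxima.* Ann. Probab. **13**: 1369–1370.

Lu, L. (2015). *On the uniform consistency of the Bernstein density estimator.* Statist. Probab. Lett. **107**: 52–61.

Mastroianni, G. and Totik, V. (2000). *Weighted polynomial inequalities with doubling and $A_\infty$ weights.* Constr. Approx. **16**: 37–71.

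Ouimet, F. (2021). *Asymptotic properties of Bernstein estimators on the simplex.* J. Multivariate Anal. **185**: 104784.

Robbins, H. and Siegmund, D. (1972). *On the law of the iterated logarithm for maxima and minima.* Proc. Sixth Berkeley Symp. Math. Statist. Probab. **3**: 51–70.

Stadtmüller, U. (1983). *Asymptotic distributions of smoothed histograms.* Metrika **30**: 145–158.

Vitale, R.A. (1975). *A Bernstein polynomial approach to density function estimation.* In Statistical Inference and Related Topics, Vol. 2, 87–99. Academic Press, New York.
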